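\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\agr}{\operatorname{agr}}

\title{Double Roots Break the GM-MDS Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brakensiek, Gopi and Makam~\cite{BGM23} showed that generic Reed-Solomon codes meet the generalized Singleton bound for list-decoding. Their proof rests on the GM-MDS theorem: in every characteristic, a Hall-type condition decides whether $k$ squarefree polynomials of degree $k-1$ with generic roots are linearly independent. We show that once double roots are allowed, deciding independence over $\Q$ or $\F_p$ is polynomial-time equivalent to Edmonds' problem, that is, to identity testing for arbitrary symbolic determinants. Moreover, every finite set of primes occurs as the set of characteristics in which some such family is dependent.

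The list-decoding theorem does not extend either. Multiplicity codes and folded Reed-Solomon codes with block size $s\ge2$ and dimension $k=ts-1$, $t\ge 2$, miss the generalized Singleton bound for every choice of evaluation points, once they have at least $t+4s-4$ blocks. For generic points and these $k$, the loss is asymptotically exactly one dimension. In the other direction, we prove a relaxed GM-MDS theorem for $L$ polynomials with multiplicities at most $s$. It holds in every characteristic and loses $s\log_2L$ dimensions per polynomial.
\end{abstract}

\tableofcontents

\section{Introduction}

A row of a generator matrix of an $[n,k]$-Reed-Solomon code is a polynomial of degree less than $k$. Prescribing $k-1$ zeros in the row determines that polynomial up to scaling. So asking for a generator matrix with given zeros amounts to asking whether $k$ given products of linear factors are linearly independent. We state this problem in a form which allows a factor to be repeated. Throughout, $\F$ is a field, $\alpha_1,\dots,\alpha_n$ are indeterminates unless we say otherwise, and $\K=\F(\alpha_1,\dots,\alpha_n)$.

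\begin{definition}[Multiplicity pattern]
A \emph{multiplicity pattern} is a $k\times n$ matrix $(m_{ij})$ of nonnegative integers in which every row sums to $k-1$. It is \emph{attained over $\F$} if the polynomials
\[
f_i=\prod_{j=1}^n(x-\alpha_j)^{m_{ij}},\qquad i\in[k],
\]
are linearly independent over $\K$.
\end{definition}

The multiples of a polynomial of degree $d$ form a subspace of dimension $k-d$ in $\K[x]_{<k}$. Hence an attained pattern satisfies \emph{Hall's condition}:
\begin{equation}\label{eq:hall}
\deg\gcd(f_i:i\in I)=\sum_{j=1}^n\min_{i\in I}m_{ij}\le k-|I|\qquad\text{for all nonempty }I\subseteq[k].
\end{equation}
For simple roots, the converse was conjectured by Dau, Song and Yuen~\cite{DSY14}. It was proved by Lovett~\cite{Lov18} and by Yildiz and Hassibi~\cite{YH19}.

\begin{theorem}[GM-MDS]
A pattern with entries in $\{0,1\}$ which satisfies \eqref{eq:hall} is attained over every field.
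\end{theorem}

Brakensiek, Gopi and Makam~\cite{BGM23} deduced from this that generic Reed-Solomon codes are higher order MDS codes. The dimension of any intersection of spans of their columns is then given by a formula which does not depend on the characteristic and can be evaluated in deterministic polynomial time. The codes also meet the generalized Singleton bound of~\cite{ST20,Rot22} for every list size. In this paper, we ask how much of this theory remains when roots may repeat.

\subsection{Zero Patterns with Multiplicities}

Repeated roots are what one meets in multiplicity codes, which record derivatives along with values~\cite{RT97,GW13}. Giving each copy of a repeated root its own indeterminate changes neither side of \eqref{eq:hall}. One might therefore hope that Hall's condition, or some refinement of it, is still the answer.

\begin{question}
Is there a combinatorial criterion for a multiplicity pattern to be attained?
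\end{question}

Our main theorem shows that double roots already suffice to simulate an arbitrary symbolic matrix.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm which, given integer $r\times r$ matrices $A_1,\dots,A_m$, outputs a multiplicity pattern with entries in $\{0,1,2\}$ such that, over every field $\F$,
\[
k-\dim_\K\Span(f_1,\dots,f_k)=r-\rank_{\F(X_1,\dots,X_m)}(X_1A_1+\dots+X_mA_m).
\]
\end{theorem}

The left-hand side is an intersection dimension of the kind computed in~\cite{BGM23}. Indeed, consider the generator matrix whose columns are the functionals $f\mapsto f(\alpha_j)$ and $f\mapsto f'(\alpha_j)$. Row $i$ of the pattern selects $k-1$ of these columns, and they span the annihilator of $f_i$.

\emph{Edmonds' problem}~\cite{Edm67} over $\F$ asks whether $\det(X_1A_1+\dots+X_mA_m)$ is a nonzero polynomial. It contains identity testing for arithmetic formulas~\cite{Val79}.

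\begin{corollary}\label{cor:main}
Consider multiplicity patterns with entries in $\{0,1,2\}$ which satisfy Hall's condition.
\begin{enumerate}
\item[(a)] For $\F=\Q$ or $\F=\F_p$, deciding whether such a pattern is attained is polynomial-time equivalent to Edmonds' problem over $\F$.
\item[(b)] If the set of such patterns which are not attained over $\Q$ is in $\mathsf{NP}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\Z$.
\item[(c)] For every integer $N\ge2$, there is such a pattern with $k,n=O(\log N)$ which is attained over $\F$ if and only if $N\neq0$ in $\F$.
\end{enumerate}
\end{corollary}

A violation of Hall's condition has a short certificate, namely the set $I$. By (b), any criterion for double roots with this feature would prove new circuit lower bounds. By (c), unconditionally, no criterion is independent of the characteristic. The exceptional primes can even be exponentially large in $k$.

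\subsubsection{Previous Work}

The GM-MDS theorem has been extended to general polynomial codes~\cite{BDG24}, and Lovett's proof~\cite{Lov18} allows arbitrary multiplicities at one point. Particular failures of Hall's condition with several repeated roots are classical. Three squares $(x-\alpha_j)^2$ are dependent in characteristic two. In every characteristic, $u^3+v^3+w^3=3uvw$ whenever $u+v+w=0$, which is Togliatti's example with triple roots.

More generally, patterns on three points have been studied through the weak Lefschetz property of monomial ideals~\cite{BK07,LZ10,CN11}. There the answer is known to depend on the characteristic, with larger primes appearing as the multiplicities grow. However, three points on a line have no moduli, so this case reduces to the determinant of an integer matrix. To our knowledge, no hardness result was known for multiplicity patterns, nor any dependence on large primes with bounded multiplicities.

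\subsection{List-decoding Multiplicity and Folded Codes}

We treat multiplicity codes and folded Reed-Solomon codes~\cite{GR08} together.

\begin{definition}\label{def:code}
Let $s\ge1$, $1\le k\le sn$ and $\gamma\in\F\setminus\{0\}$. Let $\alpha_1,\dots,\alpha_n$ be elements of an extension field of $\F$ for which the polynomials
\[
E_j=\prod_{i=0}^{s-1}(x-\gamma^i\alpha_j),\qquad j\in[n],
\]
are pairwise coprime. The code $C_{s,\gamma}(n,k)$ consists of the words $(c\bmod E_j)_{j\in[n]}$ with $\deg c<k$. Its rate is $R=k/(sn)$. It is \emph{generic} if the $\alpha_j$ are indeterminates.
\end{definition}

Taking $\gamma=1$ gives the multiplicity code of order $s$. Taking $\gamma$ of order at least $s$ gives a folded Reed-Solomon code. For $L\ge1$, let $\agr_L(C)$ be the maximum of
\[
\sum_{i=0}^L\bigl|\{j\in[n]:c_i\text{ and }y\text{ agree in block }j\}\bigr|
\]
over all words $y$ and distinct codewords $c_0,\dots,c_L$. The code $C$ \emph{meets the generalized Singleton bound} for list size $L$ if
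\begin{equation}\label{eq:singleton}
\agr_L(C)<n+Lk/s.
\end{equation}
This is average-radius list-decodability at radius $\frac{L}{L+1}(1-R)$. By~\cite{BGM23}, a generic Reed-Solomon code of length $sn$, cut into $n$ blocks of size $s$, satisfies \eqref{eq:singleton} for all $k$ and $L$. The codes of Definition~\ref{def:code} do not.

\begin{theorem}\label{thm:ld}
Let $C=C_{s,\gamma}(n,k)$, in any characteristic.
\begin{enumerate}
\item[(a)] Let $s,t,m\ge2$, $k=ts-1$, $n\ge t+2m-2$ and $L=m^2-1$. For every choice of evaluation points,
\[
\agr_L(C)\ge n+\frac Ls\Bigl(k+1-\frac{2s}{m+1}\Bigr).
\]In particular, \eqref{eq:singleton} fails when $m\ge2s-1$.
\item[(b)] If $C$ is generic, then $\agr_L(C)<n+L\lceil k/s\rceil$ for all $k$ and $L$.
\end{enumerate}
\end{theorem}

For $k=ts-1$, the bound in (b) is $n+L(k+1)/s$. So (a) determines the loss up to $O(s/\sqrt L)$ dimensions. For $s=2$, $k\ge2$ and $n$ large enough, the two parts give a dichotomy: the generic code meets the generalized Singleton bound for every list size if and only if $k$ is even.

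The example behind (a) also affects ordinary list-decoding. At gap $1/(sn)$ to capacity, it gives a list of $\lfloor(n-t+2)/2\rfloor^2$ codewords, where \eqref{eq:singleton} would allow fewer than $sn$.

Chen and Zhang~\cite{CZ25} proved that explicit folded Reed-Solomon and multiplicity codes come close to \eqref{eq:singleton} when $s$ is much larger than $L$. Ron-Zewi, Venkitesh and Wootters~\cite{RVW24} put forward an extension of the GM-MDS theorem to polynomial ideal codes, which include both families. Part (b) is a statement of that kind, and we claim no novelty for it. We include a short proof because it is what makes (a) sharp. Table~\ref{tab:ld} compares the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
& Code & Conditions & $\frac sL(\agr_L(C)-n)$\\
\hline
\cite{BGM23} & Reed-Solomon in blocks & generic & $<k$\\
\hline
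\cite{CZ25} & folded, multiplicity & explicit, $L\le s$, suitable field & $\le sk/(s-L+1)$\\
\hline
Theorem~\ref{thm:ld}(b) & folded, multiplicity & generic & $<s\lceil k/s\rceil$\\
\hline
Theorem~\ref{thm:ld}(a) & folded, multiplicity & any points, $k,n,L$ as in (a) & $\ge k+1-2s/\sqrt L$\\
\hline
\end{tabular}
\caption{Bounds on total agreement. Inequality \eqref{eq:singleton} says that the last column is less than $k$.}
\label{tab:ld}
\end{table}

\subsection{A Relaxed GM-MDS Theorem}

Theorem~\ref{thm:main} concerns exact answers. Our last result shows that Hall's condition stays approximately correct for all multiplicities.

\begin{theorem}\label{thm:relaxed}
Let $\F$ be any field and let $s\ge1$.
\begin{enumerate}
\item[(a)] Let $f_i=\prod_j(x-\alpha_j)^{m_{ij}}$, $i\in[L]$, all have degree $D$, with every $m_{ij}\le s$. If
\[
\deg\gcd(f_i:i\in I)<D-(|I|-1)\,s\log_2L\qquad\text{whenever }|I|\ge2,
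\]
then $f_1,\dots,f_L$ are linearly independent over $\K$.
\item[(b)] Let $L\ge1$, let $c_0,\dots,c_L\in\K[x]_{<k}$ be distinct, and let $y_1,\dots,y_n\in\K[x]$. Let $a_{ij}$ be the largest $a\le s$ such that $(x-\alpha_j)^a$ divides $c_i-y_j$. Then
\[
\sum_{i,j}a_{ij}\le sn+L\,(k-1+s\log_2L).
\]
\end{enumerate}
\end{theorem}

Part (b) is about the Rosenbloom-Tsfasman metric~\cite{RT97}, in which partial agreement in a block counts. In this metric, generic multiplicity codes come within $(\log_2L)/n$ of the radius $\frac L{L+1}(1-R)$, for every order and in every characteristic. The recent paper~\cite{HRS26} studies the same metric. It has positive results for large order, and superpolynomial lists for fixed order at special evaluation points. The factor $s$ in (a) cannot be dropped in positive characteristic (Remark~\ref{rem:frob}). We do not know whether the logarithm is needed.

\subsection{Proof Overview}

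\paragraph{An identity which removes a generic point.}
Put $z_j=1/(x-\alpha_j)$, so that $z_i-z_j=(\alpha_i-\alpha_j)z_iz_j$. Expanding $(z_a-z_e)^2-(z_b-z_e)^2$ gives
\begin{equation}\label{eq:wire}
z_a^2-z_b^2=(\alpha_a-\alpha_e)^2\,z_a^2z_e^2-(\alpha_b-\alpha_e)^2\,z_b^2z_e^2+2(\alpha_a-\alpha_b)\,z_az_bz_e.
\end{equation}
The right-hand side is a combination of three products of linear factors and their inverses. The left-hand side does not involve $\alpha_e$, and its coefficients are exactly $1$ and $-1$. So one fresh point buys an edge between $a$ and $b$ which carries no generic weight. Multiplying by $x-\alpha_c$ labels the edge with a variable $\alpha_c$, and any number of edges may share that variable. Graphs with such labels can carry out von Staudt's constructions for addition and multiplication. This gives Theorem~\ref{thm:main}.

\paragraph{Many codewords from few points.}
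The quadratic $(x-\alpha_a)(x-\alpha_b)/(\alpha_a-\alpha_b)$ has slope $1$ at $\alpha_a$ and slope $-1$ at $\alpha_b$, wherever these points are. One received word is therefore close to a codeword for every edge of a complete bipartite graph. This is a relative of the flexibility of bipartite frameworks on a conic~\cite{BR80}, and it extends to all $s$ and $\gamma$.

\paragraph{Merging points at a bounded cost.}
For the upper bounds, we follow Lovett~\cite{Lov18} and merge the points one at a time into a distinguished point. With general multiplicities, a merge can destroy Hall's condition. We allow this, pass to a smaller subspace, and charge the loss to the drop in the logarithm of the dimension.

\subsection{Open Questions}

The examples we know in characteristic zero lose only a bounded number of dimensions per polynomial, however large the multiplicities are.

\begin{question}
In characteristic zero, can $s\log_2L$ in Theorem~\ref{thm:relaxed} be replaced by an absolute constant?
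\end{question}

The patterns in Theorem~\ref{thm:main} use both simple and double roots.

\begin{question}
Is there a deterministic polynomial-time test for patterns with entries in $\{0,2\}$?
\end{question}

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\K[x]_{<k}$ for the polynomials of degree less than $k$. For any index $j$, we put $\ell_j=x-\alpha_j$ and $z_j=1/\ell_j$. Logarithms are in base two.

\subsection*{Organization}
Section~\ref{sec:edmonds} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:ld} proves Theorem~\ref{thm:ld}, and Section~\ref{sec:relaxed} proves Theorem~\ref{thm:relaxed}. The three sections can be read independently.

\section{Double Roots and Edmonds' Problem}\label{sec:edmonds}

We first encode a symbolic matrix as an edge-coloured graph. We then use \eqref{eq:wire} to encode the graph as a pattern.

\subsection{From Symbolic Matrices to Coloured Graphs}

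The colours are $\mathsf h,\mathsf v,0,1,\dots,m$. Each colour $c$ has its own indeterminate $\alpha_c$, and $\K$ may contain further indeterminates. A \emph{coloured graph} is a loopless multigraph $(T,E)$ with a root $o\in T$ and a colour on each edge. To an edge $e$ with endpoints $a,b$ (in a fixed order) and colour $c$, we attach the vector
\[
u_e=(\mathbf e_a-\mathbf e_b)\otimes\ell_c\ \in\ H\otimes\K[x]_{<2}.
\]
Here $\mathbf e_a$ is a standard basis vector of $\K^T$, and $H\subset\K^T$ is the subspace of vectors whose coordinates sum to zero.

\begin{lemma}\label{lem:graph}
Given integer $r\times r$ matrices $A_1,\dots,A_m$, one can construct in polynomial time a coloured graph with $|E|=2(|T|-1)$ such that, for every field $\F$,
\[
|E|-\dim\Span(u_e:e\in E)=r-\rank(X_1A_1+\dots+X_mA_m).
\]
\end{lemma}

\begin{proof}
If $|E|=2(|T|-1)$, then $|E|=\dim(H\otimes\K[x]_{<2})$. The left-hand side is then the dimension of the annihilator of the $u_e$. An element of this annihilator is a family $(\Lambda_a)_{a\in T}$ of linear functionals on $\K[x]_{<2}$ such that $\Lambda_o=0$ and $\Lambda_a(\ell_c)=\Lambda_b(\ell_c)$ for every edge $ab$ of colour $c$.

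We choose coordinates for these functionals. For $t\in\{0,\dots,m\}$,
\[
(\alpha_{\mathsf h}-\alpha_{\mathsf v})\ell_t=(\alpha_{\mathsf h}-\alpha_t)(\rho_t\ell_{\mathsf h}+\ell_{\mathsf v}),\qquad\text{where }\rho_t=\frac{\alpha_t-\alpha_{\mathsf v}}{\alpha_{\mathsf h}-\alpha_t}.
\]
Put $X_t=\rho_t/\rho_0$, so that $X_0=1$. For $t\ge1$, the element $X_t$ is an invertible fractional linear function of $\alpha_t$ over $\F(\alpha_{\mathsf h},\alpha_{\mathsf v},\alpha_0)$. Hence $X_1,\dots,X_m$ are algebraically independent over $\F$.

Identify a functional $\Lambda$ with the point $(\xi,\eta)=(\rho_0\Lambda(\ell_{\mathsf h}),\Lambda(\ell_{\mathsf v}))\in\K^2$. The root is at $(0,0)$. An edge of colour $\mathsf h$, $\mathsf v$ or $t$ says that its endpoints have the same value of $\xi$, $\eta$ or $X_t\xi+\eta$, respectively.

If a new vertex is attached by two edges of different colours, its position is uniquely determined, and no condition is imposed on the old vertices. We use the following attachments.
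\begin{center}
\begin{tabular}{c|c|c}
first edge & second edge & new vertex\\
\hline
colour $t$ to $(w,0)$ & colour $\mathsf h$ to $o$ & $(0,X_tw)$\\
colour $0$ to $(w,w')$ & colour $\mathsf v$ to $o$ & $(w+w',0)$\\
colour $\mathsf h$ to $(w,0)$ & colour $\mathsf v$ to $(0,w')$ & $(w,w')$\\
colour $\mathsf v$ to $(0,w)$ & colour $0$ to $o$ & $(-w,w)$\\
colour $\mathsf h$ to $(w,w')$ & colour $\mathsf v$ to $o$ & $(w,0)$
\end{tabular}
\end{center}
Say that a vertex at $(w,0)$ \emph{holds} $w$. From vertices holding $w$ and $w'$, at most three attachments produce a vertex holding any one of the following:
\begin{itemize}
\item $X_tw$, by lines 1 and 2;
\item $w+w'$, by line 1 with $t=0$, then lines 3 and 2;
\item $-w$, by line 1 with $t=0$, then lines 4 and 5.
\end{itemize}
Line 5 also makes a fresh copy of any vertex holding a value, including the root.

Start with $o$ and $r$ input vertices, each joined to $o$ by a single edge of colour $\mathsf v$. They hold arbitrary values $w_1,\dots,w_r$. Using the operations above, build $r$ non-root vertices holding the coordinates of $(\sum_tX_tA_t)w$. Integer multiples are obtained by repeated doubling, so this takes polynomially many attachments, and the construction does not depend on $\F$. Finally, join each of these $r$ vertices to $o$ by an edge of colour $\mathsf h$.

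The inputs have one edge each, every other non-root vertex came with two edges, and we added $r$ edges at the end. So $|E|=2(|T|-1)$. The annihilator is isomorphic to $\{w\in\K^r:(\sum_tX_tA_t)w=0\}$, as required.
\end{proof}

\subsection{From Coloured Graphs to Patterns: Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the graph $(T,E)$ from Lemma~\ref{lem:graph}. Introduce a new indeterminate $\alpha_j$ for each $j\in T\sqcup E$. Let $\mathcal R$ be the family of rational functions consisting of $z_o^2$ and, for each edge $e=ab$ of colour $c$, the three functions
\begin{equation}\label{eq:triple}
\ell_c\,z_a^2z_e^2,\qquad \ell_c\,z_b^2z_e^2,\qquad \ell_c\,z_az_bz_e.
\end{equation}
The size of $\mathcal R$ is
\[
k=3|E|+1=2(|T|+|E|)-1.
\]

\emph{Step 1: linear relations in $\mathcal R$.} By \eqref{eq:wire}, replacing the first function in \eqref{eq:triple} by $\ell_c(z_a^2-z_b^2)$ does not change the span of the triple. This holds in every characteristic, since $(\alpha_a-\alpha_e)^2\ne0$. Make this replacement for every edge.

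Now only two members of the family have a pole at $\alpha_e$. The function $\ell_cz_b^2z_e^2$ has a double pole there, and $\ell_cz_az_bz_e$ has a simple pole. So both have coefficient zero in every linear relation.

The remaining functions are the images of $\mathbf e_o\otimes1$ and of the $u_e$ under the linear map
\[
\K^T\otimes\K[x]_{<2}\to\K(x),\qquad\mathbf e_a\otimes g\mapsto g\,z_a^2.
\]
This map is injective, by uniqueness of partial fractions. Also $\mathbf e_o\otimes1\notin H\otimes\K[x]_{<2}$. Therefore
\[
k-\dim\Span\mathcal R=|E|-\dim\Span(u_e:e\in E)=r-\rank\Bigl(\sum_tX_tA_t\Bigr).
\]

\emph{Step 2: turning $\mathcal R$ into a pattern.} Multiply every member of $\mathcal R$ by $\prod_{j\in T\sqcup E}\ell_j^2$, which has degree $k+1$. We obtain $k$ polynomials $g_i=\prod_j\ell_j^{m_{ij}}$, where $j$ runs over vertices, edges and colours. Every $m_{ij}$ is at most $2$, and every $g_i$ has degree $k-1$ or $k-2$.

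To make the degrees equal, take one more indeterminate $\beta_\infty$. Apply the linear automorphism $g(x)\mapsto x^{k-1}g(1/x)$ of the polynomials of degree less than $k$, and then substitute $x-\beta_\infty$ for $x$. This sends $g_i$ to a nonzero scalar multiple of
\[
f_i=(x-\beta_\infty)^{k-1-\deg g_i}\prod_j(x-\beta_j)^{m_{ij}},\qquad\text{where }\beta_j=\beta_\infty+1/\alpha_j.
\]
The elements $\beta_\infty$ and $\beta_j$ are algebraically independent over $\F$. So the exponents of $f_1,\dots,f_k$ form a multiplicity pattern with entries in $\{0,1,2\}$, and $\dim\Span(f_1,\dots,f_k)=\dim\Span\mathcal R$.
\end{proof}

\subsection{Consequences: Proof of Corollary~\ref{cor:main}}

We need one fixed pattern which satisfies Hall's condition and is never attained.

\begin{example}\label{ex:five}
Let $k=5$ and $n=4$, and consider
\[
\ell_1^2\ell_3^2,\qquad\ell_1^2\ell_4^2,\qquad\ell_2^2\ell_3^2,\qquad\ell_2^2\ell_4^2,\qquad\ell_1\ell_2\ell_3\ell_4.
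\]
The gcd of any two has degree at most $2$, that of any three has degree at most $1$, and any four are coprime. So \eqref{eq:hall} holds. On the other hand,
\[
(z_1-z_3)^2-(z_2-z_3)^2-(z_1-z_4)^2+(z_2-z_4)^2+2(z_1-z_2)(z_3-z_4)=0.
\]
Multiplying by $(\ell_1\ell_2\ell_3\ell_4)^2$ gives a nontrivial relation among the five polynomials over every field.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
First, Hall's condition can be tested in polynomial time. Put $S_i=\{(j,w):1\le w\le m_{ij}\}$, a set of size $k-1$. Then \eqref{eq:hall} says that $|\bigcup_{i'\in J}(S_i\setminus S_{i'})|\ge|J|$ for every $i$ and every $J\subseteq[k]\setminus\{i\}$. These are $k$ bipartite matching problems.

(a) Given an instance of Edmonds' problem, compute the pattern of Theorem~\ref{thm:main}. If it violates Hall's condition, then it is not attained, and we replace it by Example~\ref{ex:five}. The result satisfies Hall's condition, and it is attained exactly when the determinant is nonzero.

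Conversely, consider the $k$ linear equations $\sum_i\lambda_if_i=0$ in $\lambda_1,\dots,\lambda_k$. Build each $\lambda_if_i$ by multiplying in one linear factor at a time. For each coefficient of each partial product, introduce one unknown and one defining equation. This gives an equivalent square system of polynomial size whose entries are affine in the $\alpha_j$. Homogenizing gives an instance of Edmonds' problem.

(b) By (a) and~\cite{Val79}, the set of arithmetic formulas over $\Z$ which compute the zero polynomial would be in $\mathsf{NP}$. Kabanets and Impagliazzo~\cite{KI04} proved that if this set is in nondeterministic subexponential time, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\Z$.

(c) Apply Theorem~\ref{thm:main} with $r=m=1$ and $A_1=(N)$. The graph needs $O(\log N)$ attachments, so $k,n=O(\log N)$. The pattern is attained over $\Q$, and hence it satisfies Hall's condition.
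\end{proof}

\section{Applications to List Decoding: Proof of Theorem~\ref{thm:ld}}\label{sec:ld}

\subsection{A Lower Bound for All Evaluation Points}

\begin{proof}[Proof of Theorem~\ref{thm:ld}(a)]
Choose disjoint sets $A,B,J\subseteq[n]$ with $|A|=|B|=m$ and $|J|=t-2$. Put $Z=\prod_{j\in J}E_j$. For $a\in A$ and $b\in B$, define
\[
P_a=\prod_{i=0}^{s-2}(x-\gamma^i\alpha_a),\qquad Q_b=\prod_{i=1}^{s-1}(x-\gamma^i\alpha_b),\qquad c_{ab}=\frac{Z\,P_a\,Q_b}{P_a(\alpha_b)}.
\]
The denominator is nonzero because $E_a$ and $E_b$ are coprime. The degree of $c_{ab}$ is $(t-2)s+2(s-1)=k-1$. Since $s\ge2$, the roots of $c_{ab}$ determine $a$ and $b$. So these are $m^2=L+1$ distinct codewords.

We have $E_b=(x-\alpha_b)Q_b$, and hence
\[
c_{ab}\equiv ZQ_b\pmod{E_b}.
\]
Likewise $E_a=(x-\gamma^{s-1}\alpha_a)P_a$, and
\[
Q_b(\gamma^{s-1}\alpha_a)=\prod_{i=1}^{s-1}\gamma^i(\gamma^{s-1-i}\alpha_a-\alpha_b)=\zeta\,P_a(\alpha_b),\qquad\text{where }\zeta=(-1)^{s-1}\gamma^{\binom s2}.
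\]
Therefore
\[
c_{ab}\equiv\zeta ZP_a\pmod{E_a}.
\]
The first residue does not depend on $a$, and the second does not depend on $b$.

Let $y$ take these residues on $A\cup B$ and be zero on $J$. Every $c_{ab}$ agrees with $y$ on the $t$ blocks of $J\cup\{a,b\}$. On each of the other $n-t+2-2m$ blocks, let $y$ agree with any one of the codewords. The total agreement is at least
\[
m^2t+n-t+2-2m=n+Lt-2(m-1)=n+\frac Ls\Bigl(k+1-\frac{2s}{m+1}\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
If $m^2$ divides $n-t+2-2m$, the last blocks can be shared equally among the codewords. For $m\ge2s-1$, all $L+1$ codewords then lie within relative distance $\frac L{L+1}(1-R)$ of $y$. So ordinary list-decoding fails at this radius as well.
\end{remark}

\subsection{An Upper Bound for Generic Points}

The next lemma is Lovett's induction~\cite{Lov18}, carried out in units of $s$. Fix an integer $d\ge0$. Consider vectors $v=(v_0,v_1,\dots,v_n)\in\Z_{\ge0}\times\{0,1\}^n$ for which $\delta(v):=d-\sum_{j=0}^nv_j$ is nonnegative. Let $\mathcal P(v)$ be the space of polynomials of degree less than $s(d-v_0)$ which are divisible by $\prod_{j\ge1}E_j^{v_j}$. Its dimension is $s\delta(v)$. For a family $v^1,\dots,v^\ell$, let $v^I$ be the coordinatewise minimum over $i\in I$. Then $\mathcal P(v^i)\subseteq\mathcal P(v^I)$ for $i\in I$.

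\begin{lemma}\label{lem:units}
Let the $\alpha_j$ be indeterminates. If $\sum_{i\in I}\delta(v^i)\le\delta(v^I)$ for all nonempty $I\subseteq[\ell]$, then the sum $\mathcal P(v^1)+\dots+\mathcal P(v^\ell)$ is direct.
\end{lemma}

\begin{proof}
We use lexicographic induction on $(\ell,n,\sum_i\delta(v^i))$. We may assume that $\ell\ge2$ and that every $\delta(v^i)$ is positive.

\emph{Case 1: equality holds for some $I$ with $2\le|I|<\ell$.} By induction, the sum over $I$ is direct. Replacing the vectors in $I$ by the single vector $v^I$ preserves the hypothesis. So, by induction again, the sum of $\mathcal P(v^I)$ and the remaining spaces is direct. These two facts give the claim.

\emph{Case 2: Case 1 fails, and some $v^i$ minimizes both coordinate $0$ and a coordinate $j\ge1$.} In every vector, add coordinate $j$ to coordinate $0$ and delete coordinate $j$. This leaves each $\delta(v^i)$ and $\delta(v^{[\ell]})$ unchanged. It lowers any other $\delta(v^I)$ by at most one. Since Case 1 fails, the hypothesis still holds, so the new sum is direct.

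Put $\varepsilon=1/\alpha_j$ and rescale $E_j$ to $\prod_{i=0}^{s-1}(1-\varepsilon\gamma^{-i}x)$. At $\varepsilon=0$, the basis $\{x^e\prod_{j'}E_{j'}^{v_{j'}}:0\le e<s\delta(v)\}$ of each old space becomes the corresponding basis of the new space. Polynomials which are independent after a specialization were independent before it. So the old sum is direct.

\emph{Case 3: both cases fail.} Then every vector minimizing coordinate $0$ has all its other coordinates equal to $1$. Two equal vectors would violate the hypothesis, so the minimizer is unique, say $v^1$.

In a relation $\sum_ig_i=0$ with $g_i\in\mathcal P(v^i)$, every $g_i$ with $i\ge2$ has degree less than $s(d-v^1_0-1)$. Hence so does $g_1$, and we may increase $v^1_0$ by one. This lowers both sides of the hypothesis by one if $1\in I$, and changes neither side otherwise. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}(b)]
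Enlarging the code, we may assume that $k=s\kappa$. Put $d=n-\kappa$ and $E_A=\prod_{j\in A}E_j$. View a word $y$ as a residue modulo $E_{[n]}$. Let $\langle y,g\rangle$ be the coefficient of $x^{sn-1}$ in $yg\bmod E_{[n]}$.

For $A\subseteq[n]$ with $|A|\ge\kappa$, let $v(A)$ have coordinate $1$ on $[n]\setminus A$ and $0$ elsewhere. Then $\delta(v(A))=|A|-\kappa$. We claim that
\begin{equation}\label{eq:dual}
y\text{ agrees with a codeword on }A\iff\langle y,g\rangle=0\text{ for all }g\in\mathcal P(v(A)).
\end{equation}
Indeed, these $g$ are the products $hE_{[n]\setminus A}$ with $\deg h<s|A|-k$. For such $g$, the pairing is the coefficient of $x^{s|A|-1}$ in $\bar yh\bmod E_A$, where $\bar y=y\bmod E_A$. If $\deg\bar y<k$, this coefficient always vanishes. Otherwise, it is nonzero for $h=x^{s|A|-1-\deg\bar y}$.

Suppose that distinct codewords $c_0,\dots,c_L$ agree with $y$ on sets $A_0,\dots,A_L$ with $\sum_i|A_i|\ge n+L\kappa$. Put $\delta_i=|A_i|-\kappa$. Then $\sum_i\delta_i\ge d$, and each $\delta_i\le d$. Discard the indices with $\delta_i<0$. At least two remain, because discarding any index makes the sum exceed $d$.

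Write $\delta_I=|\bigcup_{i\in I}A_i|-\kappa$, which is at most $d$. Among the remaining indices, choose a minimal set $I$ with $|I|\ge2$ and $\sum_{i\in I}\delta_i\ge\delta_I$. Choose integers $0\le d_i\le\delta_i$ with $\sum_{i\in I}d_i=\delta_I$. For each $i\in I$, add $\delta_i-d_i$ new generic points, and give them coordinate $1$ in $v(A_i)$ and $0$ in the other vectors. By minimality of $I$, the extended vectors satisfy the hypothesis of Lemma~\ref{lem:units}.

The extended spaces lie inside the original ones, after extending scalars. Hence $\sum_{i\in I}\mathcal P(v(A_i))$ has dimension at least $s\delta_I$, and so it equals $\mathcal P(v(\bigcup_{i\in I}A_i))$. By \eqref{eq:dual}, $y$ agrees with a single codeword on $\bigcup_{i\in I}A_i$. Since $|A_i|\ge\kappa$, that codeword equals $c_i$ for every $i\in I$. This contradicts distinctness.
\end{proof}

\section{A Relaxed GM-MDS Theorem: Proof of Theorem~\ref{thm:relaxed}}\label{sec:relaxed}

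Merging points does not preserve the form of a general multiplicity pattern, so we work in a larger class of linear systems. The language of filtrations and slopes is that of Klyachko's description of toric vector bundles~\cite{Kly90}, which Brenner~\cite{Bre08} applied to syzygies of monomials. A similar count over all subspaces appears for simple roots in~\cite{LMS25}. We use only linear algebra.

\subsection{Filtered Systems}

\begin{definition}
A \emph{system} on a finite-dimensional $\F$-vector space $V$ consists of increasing filtrations $(V_j^w)_{w\in\Z}$ for $j=0,1,\dots,n$. We require $V_0^w=0$ for $w\ll0$ and $V_0^w=V$ for $w\gg0$. For $j\ge1$, we require $V_j^{-1}=0$ and $V_j^s=V$. A \emph{solution} is an element $c\in V\otimes\K[x]$ such that, for all $w\ge0$,
\begin{itemize}
\item the coefficient of $x^w$ in $c$ lies in $V_0^{-w}\otimes\K$, and
\item for each $j\ge1$, the coefficient of $(x-\alpha_j)^w$ in the Taylor expansion of $c$ at $\alpha_j$ lies in $V_j^w\otimes\K$.
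\end{itemize}
\end{definition}

Define
\[
\wt_j(V)=\sum_ww\dim(V_j^w/V_j^{w-1}),\qquad\wt(V)=\sum_{j=0}^n\wt_j(V),\qquad\mu(V)=\frac{\wt(V)}{\dim V}.
\]
We call $\mu(V)$ the \emph{slope} of $V$. Subspaces inherit a system by intersection, and quotients by taking images. For $W\subseteq U\subseteq V$, we have $\wt_j(U/W)=\wt_j(U)-\wt_j(W)$. For $j\ge1$, we also have
\begin{equation}\label{eq:codim}
\wt_j(W)=\sum_{w=0}^{s-1}\bigl(\dim W-\dim(W\cap V_j^w)\bigr).
\end{equation}
Call $V$ \emph{semistable} if $\mu(W)\ge\mu(V)$ for all nonzero subspaces $W$.

\begin{lemma}\label{lem:hn}
If $V$ has a nonzero solution, then there are subspaces $W\subsetneq U\subseteq V$ such that $U/W$ is semistable, has a nonzero solution, and satisfies $\mu(U)\le\mu(U/W)$.
\end{lemma}

\begin{proof}
Build a chain $0=W_0\subsetneq W_1\subsetneq\cdots$ ending at $V$, by taking $W_{i+1}/W_i$ to be a nonzero subspace of minimum slope in $V/W_i$. Each quotient $W_{i+1}/W_i$ is semistable. Their slopes are nondecreasing, since $\mu(W_{i+2}/W_i)\ge\mu(W_{i+1}/W_i)$.

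Let $i$ be least such that the solution lies in $W_i\otimes\K[x]$. Its image in $W_i/W_{i-1}$ is a nonzero solution. Moreover, $\mu(W_i)$ is a weighted average of the slopes of the first $i$ quotients. So we may take $U=W_i$ and $W=W_{i-1}$.
\end{proof}

\begin{lemma}[Merging a point]\label{lem:merge}
Let $n\ge1$ and $\dim V=r$, and suppose that $V$ has a nonzero solution. Then there is a system on $V$ with $n-1$ points which has a nonzero solution and whose slopes $\mu'$ satisfy
\[
\mu'(U)\ge\mu(U)-s\log\frac r{\dim U}\qquad\text{for all nonzero }U\subseteq V.
\]
\end{lemma}

\begin{proof}
Any two filtrations have a common adapted basis. So choose a basis $v_1,\dots,v_r$ of $V$ and integers $a_i,b_i$ with
\[
V_0^w=\Span(v_i:a_i\le w),\qquad V_n^w=\Span(v_i:b_i\le w).
\]
Here $0\le b_i\le s$. Delete the point $\alpha_n$, and replace $V_0^w$ by $\widetilde V_0^w=\Span(v_i:a_i+b_i\le w)$.

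Put $\varepsilon=1/\alpha_n$. The old conditions with indices $0$ and $n$ say exactly that
\[
c=\sum_iv_i\otimes(1-\varepsilon x)^{b_i}h_i,\qquad\deg h_i\le-(a_i+b_i).
\]
The other conditions are homogeneous linear equations in the coefficients of the $h_i$, with entries in $\F(\alpha_1,\dots,\alpha_{n-1})[\varepsilon]$. They have a nonzero solution, and setting $\varepsilon=0$ cannot increase their rank. So they have a nonzero solution at $\varepsilon=0$. For it, $\sum_iv_i\otimes h_i$ is a nonzero solution of the new system.

We now compare weights. We have $V_0^{w-s}\subseteq\widetilde V_0^w\subseteq V_0^w$. So on any subspace or quotient $Y$ of $V$, the weight with index $0$ increases by an amount between $0$ and $s\dim Y$. The deleted term $\wt_n(Y)$ lies in the same range. Hence
\[
|\wt'(Y)-\wt(Y)|\le s\dim Y.
\]
Also $\wt'(V)=\wt(V)$. Let $u=\dim U$. Applying the inequality to $Y=U$ and to $Y=V/U$ gives
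\[
\wt'(U)\ge\wt(U)-s\min(u,r-u).
\]
It remains to check that $\min(u,r-u)/u\le\log(r/u)$. This is clear for $u\le r/2$. For $u>r/2$, it is the inequality $\tau\le\log(1+\tau)$ with $\tau=(r-u)/u\in[0,1]$.
\end{proof}

\begin{proposition}\label{prop:slope}
If $V$ has a nonzero solution, then $\mu(U)\le s\log\dim V$ for some nonzero subspace $U\subseteq V$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:hn}, it suffices to show that a semistable $V$ of dimension $r$ with a nonzero solution has $\mu(V)\le s\log r$. We use induction on $n$.

If $n=0$, a nonzero solution forces $V_0^0\ne0$. Then $\mu(V)\le\mu(V_0^0)\le0$.

If $n\ge1$, apply Lemma~\ref{lem:merge}, and then apply Lemma~\ref{lem:hn} to the new system. By induction, the resulting subspaces $W\subsetneq U$ satisfy
\[
\mu'(U)\le\mu'(U/W)\le s\log\dim U.
\]
Therefore
\[
\mu(V)\le\mu(U)\le\mu'(U)+s\log\frac r{\dim U}\le s\log r.\qedhere
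\]
\end{proof}

\subsection{Linear Independence}

For a subspace $W$ of a coordinate space and a set $S$ of coordinates, let $\rank_W(S)$ be the dimension of the projection of $W$ onto $S$.

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}(a)]
Let $V\subset\F^L$ be the space of vectors whose coordinates sum to zero. For $j\ge1$, let $V_j^w$ consist of the vectors in $V$ which vanish on $S_{jw}=\{i:m_{ij}>w\}$. Let $V_0^w=V$ for $w\ge-D$, and $V_0^w=0$ otherwise. A nontrivial relation $\sum_i\lambda_if_i=0$ gives the nonzero solution $(\lambda_if_i)_{i\in[L]}$.

By Proposition~\ref{prop:slope}, it suffices to show that $\wt(W)>(s\log L)\dim W$ for every nonzero $W\subseteq V$. By \eqref{eq:codim},
\[
\wt(W)=\sum_{j=1}^n\sum_{w=0}^{s-1}\rank_W(S_{jw})-D\dim W.
\]
The coordinate functionals which are nonzero on $W$ sum to zero on $W$. So they contain a minimal dependent set $I$, and $|I|\ge2$. Let $W'$ consist of the vectors of $W$ which vanish on $I$. Then $\dim W'=\dim W-(|I|-1)$, and for every $S$,
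\[
\rank_W(S)\ge\rank_W(S\cap I)+\rank_{W'}(S).
\]
Every proper subset of $I$ is independent, so
\[
\sum_{w=0}^{s-1}\rank_W(S_{jw}\cap I)=\sum_{i\in I}m_{ij}-\min_{i\in I}m_{ij}.
\]
Summing over $j$ gives
\begin{align*}
\wt(W)&\ge\wt(W')+|I|D-\deg\gcd(f_i:i\in I)-(|I|-1)D\\
&>\wt(W')+(|I|-1)\,s\log L.
\end{align*}
The claim follows by induction on $\dim W$.
\end{proof}

\begin{remark}\label{rem:frob}
Let $s$ be a power of the characteristic, and let $L\ge3$. Take $L$ pairwise coprime squarefree products of $L-2$ generic linear factors each. They are dependent by a dimension count, and so are their $s$th powers. These powers are pairwise coprime of degree $D=s(L-2)$. Hence $s\log L$ in (a) cannot be replaced by any number smaller than $s(L-2)/(L-1)$.
\end{remark}

\subsection{List Decoding with Partial Agreements}

The partition used below is the one from the argument of Chen and Zhang~\cite{CZ25}.

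\begin{proof}[Proof of Theorem~\ref{thm:relaxed}(b)]
Put $\theta=k-1+s\log L$. For nonempty $I\subseteq\{0,\dots,L\}$, define
\[
\omega(I)=\sum_{j=1}^n\Bigl(\sum_{i\in I}a_{ij}-\max_{i\in I}a_{ij}\Bigr).
\]
If the claimed bound fails, then $\omega(\{0,\dots,L\})>\theta L$. Choose a minimal nonempty $I$ with $\omega(I)>\theta(|I|-1)$. Then $|I|\ge2$. For $0\le w<s$, put $Y_{jw}=\{i\in I:a_{ij}>w\}$. For every nonempty $P\subseteq I$,
\[
\omega(P)=\sum_{j,w}(|Y_{jw}\cap P|-1)^+,\qquad\text{where }t^+=\max(t,0).
\]

Let $V$ be the quotient of $\F^I$ by the all-ones vector, so that $\dim V\le L$. For $j\ge1$ and $0\le w<s$, let $V_j^w$ be the image of the vectors which are constant on $Y_{jw}$. Let $V_0^w=V$ for $w\ge-(k-1)$, and $V_0^w=0$ otherwise. The image of $(c_i)_{i\in I}$ is a solution. It is nonzero because the $c_i$ are distinct.

Let $W\subseteq V$ have dimension $d\ge1$, and let $\widehat W\subseteq\F^I$ be its preimage. Every coordinate functional is nonzero on $\widehat W$. Choose $d+1$ of them which form a basis of the dual of $\widehat W$. Partition $I$ into nonempty sets $P_0,\dots,P_d$, putting $i$ in $P_t$ if its functional is in the span of the first $t+1$ basis elements but not of the first $t$.

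Functionals from different parts are independent. So $\rank_{\widehat W}(Y)$ is at least the number of parts which $Y$ meets. For nonempty $Y_{jw}$, the codimension of $W\cap V_j^w$ in $W$ is therefore
\[
\rank_{\widehat W}(Y_{jw})-1\ge(|Y_{jw}|-1)-\sum_{t=0}^d(|Y_{jw}\cap P_t|-1)^+.
\]
Each $P_t$ is a proper subset of $I$. By \eqref{eq:codim} and the minimality of $I$,
\[
\wt(W)\ge\omega(I)-\sum_{t=0}^d\omega(P_t)-(k-1)d>\theta d-(k-1)d=d\,s\log L.
\]
This holds for every nonzero $W$, which contradicts Proposition~\ref{prop:slope}.
\end{proof}

\end{document}
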